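# Fixed-Point Tracking in Multiple Shooting Layers by Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the quadratic tracking theorem for *Multiple Shooting Layers* (MSLs), due to Massaroli et al. (2021). After a gradient step with learning rate $\eta$, one Newton iteration from the old solution recovers the new one up to $O(\eta^2)$. The matching function of an MSL has an explicit inverse, and the Newton iterate is a first-order Taylor polynomial of that inverse. The tracking error is therefore a Taylor remainder, and no estimate of how far the solution moves is needed. The proof covers every learning rate and gives an explicit constant, which corrects the one in the original proof.

## 1 Introduction

> *Man muss immer umkehren.* (One must always invert.) Attributed to Jacobi (Van Vleck, 1916).

An MSL evaluates a neural differential equation by cutting the time horizon into pieces, integrating the pieces in parallel, and matching their endpoints with Newton's method. The main theorem of Massaroli et al. (2021, Theorem 1) explains why this is cheap in full-batch training: the solution for the previous parameters is a good enough guess for one iteration to suffice.

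**■ A Newton step is a Taylor polynomial.** The usual analysis expands the matching function $g$ between the old root and the new one. It must then bound the distance between these roots, and the inverse Jacobian that turns the remainder into an error. We expand $g^{-1}$ instead. The remainder is then the error itself, and the increment is the residual of the old root, which is small directly by hypothesis.

**■ Fewer estimates, same theorem.** The proof uses forward substitution, the chain rule and Taylor's formula. Its only outside input is that a $C^2$ vector field has a $C^2$ flow, which the original proof also needs. Reading Newton's method through the inverse function is a classical idea (Section 5). Our contribution is to apply it to tracking, where the inverse is global and explicit.

## 2 Multiple Shooting Layers

Fix $z_0\in\mathbb R^{n_z}$ and times $0=t_0<\dots<t_N=T$, and consider

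$$\dot z(t)=f_\theta(t,z(t)),\qquad z(0)=z_0,$$

with $\theta$ in a normed space. Let $\phi_{\theta,n}:\mathbb R^{n_z}\to\mathbb R^{n_z}$ be the flow from $t_n$ to $t_{n+1}$, assumed to exist. For shooting parameters $B=(b_0,\dots,b_N)$, set

$$\gamma_\theta(B)=\big(z_0,\ \phi_{\theta,0}(b_0),\ \dots,\ \phi_{\theta,N-1}(b_{N-1})\big),\qquad g_\theta(B)=B-\gamma_\theta(B).$$

The root of the *matching function* $g_\theta$ is the trajectory sampled at the times $t_n$. We use Euclidean norms on states and the induced norms on linear and bilinear maps. The derivative $\mathsf D$ is always taken at fixed $\theta$.

> **Definition 1 (Newton iteration).** One Newton iteration maps $B$ to
> $$\bar B=B-[\mathsf Dg_\theta(B)]^{-1}g_\theta(B).\tag{2.1}$$
> In blocks, $\bar b_0=z_0$ and $\bar b_{n+1}=\phi_{\theta,n}(b_n)+\mathsf D\phi_{\theta,n}(b_n)(\bar b_n-b_n)$.

**Regularity.** Massaroli et al. take the vector field to be smooth. We use only that it is *twice continuously differentiable in $z$*, meaning that $f$, $\partial_zf$ and $\partial_z^2f$ are continuous in $(t,z,\theta)$. Each flow $\phi_{\theta,n}$ is then $C^2$, and it and its first two derivatives are continuous in $(z,\theta)$ (Hartman, 2002, Chapter V, Theorem 4.1). Hartman's parameters are finite-dimensional, which suffices because continuity on a normed space can be tested along continuous paths.

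**Training.** The parameters follow $\theta_{p+1}=\theta_p-\eta_p\nabla L(\theta_p)$, where the loss gradient is continuous. We keep the standing Lipschitz assumptions of Massaroli et al. (2021, Section 3.2):

$$\|\nabla L\|\le m_L^\theta,\qquad \|\gamma_\theta(B)-\gamma_{\theta'}(B)\|\le m_\gamma^\theta\|\theta-\theta'\|,\qquad \|\mathsf D\gamma_\theta\|\le m_\gamma^z.\tag{2.2}$$

We abbreviate

$$c=m_L^\theta m_\gamma^\theta,\qquad m=m_\gamma^z,\qquad S=1+m+\dots+m^N.$$

Finally, $B_p^*$ is the root of $g_{\theta_p}$, and $\bar B_p^*$ is the result of one Newton iteration for $g_{\theta_{p+1}}$ started at $B_p^*$.

## 3 Inversion of Multiple Shooting Layers

### 3.1 Inverse Model

For a residual $R=(r_0,\dots,r_N)$, the equation $g_\theta(B)=R$ reads

$$b_0=z_0+r_0,\qquad b_{n+1}=\phi_{\theta,n}(b_n)+r_{n+1}.\tag{3.1}$$

So the inverse $h=g_\theta^{-1}$ integrates the differential equation and adds a jump $r_n$ at each time $t_n$. Take $\theta=\theta_{p+1}$ and $R=g_\theta(B_p^*)$. The old root, the new root and the Newton iterate are then

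$$B_p^*=h(R),\qquad B_{p+1}^*=h(0),\qquad \bar B_p^*=h(R)-\mathsf Dh(R)R.$$

### 3.2 Properties of the Inverse

**One-step tracking.** The third expression is the first-order Taylor approximation of the second. This gives the theorem of Massaroli et al., which we state with the dependence of the constant made precise.

**Theorem 1 (Quadratic fixed-point tracking).** *Let $f_\theta$ be twice continuously differentiable in $z$, and assume (2.2). There is $M>0$ such that*

$$\|B_{p+1}^*-\bar B_p^*\|\le M\eta_p^2\qquad\text{for all }\eta_p>0,$$

*and one $M$ serves for all $\theta_p$ in any given compact set. If moreover $\|\mathsf D^2\gamma_\theta\|\le K$ everywhere, then any $M\ge\frac12KS^3c^2$ serves for all $\theta_p$.*

The proof is in Appendix A.1. The original proof uses a bound $K$, denoted there by $m^z_{\partial\gamma}$, although the original statement does not list it. Theorem 1 covers both readings.

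**Comparison with the direct expansion.** The original proof, like the textbook Newton estimate, passes through

$$\|B_{p+1}^*-\bar B_p^*\|\le\tfrac12K\,\big\|[\mathsf Dg(B_p^*)]^{-1}\big\|\,\|B_{p+1}^*-B_p^*\|^2.\tag{3.2}$$

That route has three parts: deriving (3.2), bounding the inverse Jacobian, and bounding the displacement of the root. In ours, Taylor's formula gives the error with no rearrangement, invertibility of the Jacobian follows from $h\circ g=\mathrm{id}$, and the displacement never appears.

For $\eta_p\le1$ and $\theta_p$ in a compact set, continuity of $\mathsf D^2h$ finishes the proof, with no estimate propagated across sub-intervals. The geometric sum $S$ enters, through the chain rule, only to evaluate $M$ and to cover $\eta_p>1$.

**The value of the constant.** The displacement is also where the original proof needs repair. It uses $\|B_{p+1}^*-B_p^*\|\le c\eta_p$, which omits the accumulation of perturbations over sub-intervals, and concludes that any $M>\frac12KSc^2$ works. Appendix B.1 shows that both claims can fail. The original theorem asserts only the existence of $M$ and is unaffected. With the valid displacement bound $Sc\eta_p$, the direct route gives the same constant as ours.

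## 4 Applications

**Tracking over a whole training run.** Theorem 1 starts from an exact root, whereas an implementation starts from its own previous output. Our error bound holds from any starting point, so it covers this case too.

**Corollary 1 (Recycled iterates).** *In the setting of Theorem 1, assume $\|\mathsf D^2\gamma_\theta\|\le K$ and put $H=KS^3$. Let $(\theta_p)$ be any sequence with $\|\theta_{p+1}-\theta_p\|\le m_L^\theta\eta$, where $2(1+m)Hc\eta\le1$. Set $\hat B_0=B_0^*$, and obtain $\hat B_{p+1}$ from $\hat B_p$ by one Newton iteration for $g_{\theta_{p+1}}$. Then*

$$\|\hat B_p-B_p^*\|\le2Hc^2\eta^2\qquad\text{for all }p.$$

The proof is in Appendix A.2.

## 5 Related Work

**Newton's method and inverse functions.** Deriving root-finding iterations from the Taylor series of the inverse function is associated with Euler, Chebyshev and Schröder; see Traub (1964). The curve $s\mapsto h(sR)$ along which we expand is the *Newton path* (Deuflhard, 2004). It is also well known that repeated substitution solves a triangular system in finitely many steps; see, for example, Song et al. (2021). None of these ideas is ours.

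**Time-parallel Newton methods.** The algorithm goes back to Bellen and Zennaro (1989) and Chartier and Philippe (1993). Quadratic convergence of closely related iterations is proved by Lim et al. (2024), Gonzalez et al. (2025), Iacob et al. (2025) and Nguyen and Cui (2026). These analyses follow the direct route at a fixed parameter, so a further step is needed to obtain tracking.

The shortest alternative proof of Theorem 1 that we know adds a displacement bound to the integral form of (3.2), as used by Nguyen and Cui (2026, Theorem 3.1). Those authors also obtain horizon-independent constants from closed-loop stability, which we do not attempt. We have not seen the inverse expansion used in this literature.

**One iteration per parameter update.** Following a moving root with a single Newton-type step is the principle of the real-time iteration in optimal control (Diehl et al., 2005). The induction behind Corollary 1 is standard in that field.

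## 6 Conclusion

The inverse of the matching function is a sequential solve with jumps. In terms of this inverse, the tracking error of an MSL is a second-order Taylor remainder at an increment of size at most $c\eta_p$, and the tracking theorem follows.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1 (Quadratic fixed-point tracking).** *Let $f_\theta$ be twice continuously differentiable in $z$, and assume (2.2). There is $M>0$ such that $\|B_{p+1}^*-\bar B_p^*\|\le M\eta_p^2$ for all $\eta_p>0$, and one $M$ serves for all $\theta_p$ in any given compact set. If moreover $\|\mathsf D^2\gamma_\theta\|\le K$ everywhere, then any $M\ge\frac12KS^3c^2$ serves for all $\theta_p$.*

*Proof.* Write $g$ and $\gamma$ for the maps at $\theta_{p+1}$.

*Inversion.* By (3.1), $g$ is a bijection. Its inverse $h$ solves $h(R)=R+\gamma(h(R))$, and each of the substitutions

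$$h_0=0,\qquad h_{k+1}(R)=R+\gamma(h_k(R))\tag{A.1}$$

makes one more block correct. Hence $h=h_{N+1}$, which is $C^2$.

*Expansion.* Take any $B$ and let $R=g(B)$. Differentiating $h\circ g=\mathrm{id}$ gives $[\mathsf Dg(B)]^{-1}=\mathsf Dh(R)$, so the Newton iterate is $\bar B=h(R)-\mathsf Dh(R)R$. Since $B_{p+1}^*=h(0)$, Taylor's formula gives

$$\|B_{p+1}^*-\bar B\|=\|h(0)-h(R)+\mathsf Dh(R)R\|\le\tfrac12\max_{0\le s\le1}\|\mathsf D^2h(sR)\|\,\|R\|^2.\tag{A.2}$$

For $B=B_p^*=\gamma_{\theta_p}(B_p^*)$, assumption (2.2) gives

$$\|R\|=\|\gamma_{\theta_p}(B_p^*)-\gamma_{\theta_{p+1}}(B_p^*)\|\le c\eta_p.\tag{A.3}$$

If $\theta_p$ lies in a compact set and $\eta_p\le1$, then $(\theta_{p+1},sR)$ stays in a fixed compact set. By (A.1), $\mathsf D^2h$ is jointly continuous in the parameter and the residual, so it is bounded there. The claim follows from (A.2) and (A.3).

*Large steps and the explicit constant.* The chain rule applied to (A.1) gives

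$$\|\mathsf Dh_{k+1}\|\le1+m\|\mathsf Dh_k\|,$$

so $\|\mathsf Dh_k\|\le S$ for $k\le N+1$. For $\eta_p>1$, the middle term of (A.2) is therefore at most $2S\|R\|\le2Sc\,\eta_p^2$.

If $\|\mathsf D^2\gamma\|\le K$, differentiating (A.1) twice gives, for $k\le N$,

$$\|\mathsf D^2h_{k+1}\|\le KS^2+m\|\mathsf D^2h_k\|.$$

Thus $\|\mathsf D^2h\|\le KS^3$ everywhere, and (A.2) and (A.3) bound the error by $\frac12KS^3c^2\eta_p^2$. ∎

### A.2 Proof of Corollary 1

*Proof.* Let $e_p=\|\hat B_p-B_p^*\|$, so $e_0=0$. Suppose $e_p\le2Hc^2\eta^2$. The condition on $\eta$ then gives $(1+m)e_p\le c\eta$. The map $g_{\theta_{p+1}}$ is $(1+m)$-Lipschitz, and its norm at $B_p^*$ is at most $c\eta$, as in (A.3). Hence $\|g_{\theta_{p+1}}(\hat B_p)\|\le2c\eta$. Applying (A.2) with $B=\hat B_p$ gives

$$e_{p+1}\le\tfrac12H(2c\eta)^2=2Hc^2\eta^2.\qquad∎$$

## B Additional Theoretical Results

### B.1 The Constant in the Original Proof

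This example is not needed for Theorem 1. It shows that $S^3$ cannot be replaced by $S$.

Take $z=(x,y)$, $z_0=0$, $t_n=n$, $N=10$ and $\varepsilon=1/100$, with

$$\dot x=\theta,\qquad \dot y=\varepsilon(1-\cos x),\qquad L(\theta)=-\theta.$$

The flows are

$$\phi_{\theta,n}(x,y)=\big(x+\theta,\ y+\varepsilon q_\theta(x)\big),\qquad q_\theta(x)=\int_0^1\big(1-\cos(x+s\theta)\big)\,ds.$$

Since $|q_\theta'|$, $|q_\theta''|$ and $|\partial_\theta q_\theta|$ are at most $1$, the assumptions hold with $m=1.01$, $c=1.01\sqrt{10}$ and $K=\varepsilon$. Then $S<11.6$, so $\frac12KSc^2<60\varepsilon$.

Let $\theta_p=0$ and $\eta_p=\eta$, so that $B_p^*=0$ and $\theta_{p+1}=\eta$. In block $n$, both $B_{p+1}^*$ and $\bar B_p^*$ have $x$-coordinate $n\eta$. In particular,

$$\|B_{p+1}^*-B_p^*\|\ge10\eta>c\eta.$$

Since $q_0''(0)=1$, the last $y$-coordinates of $B_{p+1}^*$ and $\bar B_p^*$ differ, as $\eta\to0$, by

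$$\varepsilon\sum_{n=0}^{9}\big[q_\eta(n\eta)-q_\eta(0)-q_\eta'(0)\,n\eta\big]=\frac{\varepsilon\eta^2}{2}\sum_{n=0}^{9}n^2+o(\eta^2)=142.5\,\varepsilon\eta^2+o(\eta^2).$$

Every valid $M$ is therefore at least $142.5\,\varepsilon$, more than twice $\frac12KSc^2$.
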